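# Solving nonlinear systems without Jacobian restarts: polynomial cost at small condition numbers, exponential deterministic cost at large ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider square nonlinear systems whose Jacobian is Lipschitz-continuous, bounded and boundedly invertible on the whole space. Let $\kappa$ be the product of the last two bounds and let $h$ bound the scaled initial residual. The Jacobian is given at the initial point. If $\kappa\le 1.1$, no other Jacobian is needed: the number of function values per digit of accuracy is polynomial in $h$ and independent of the dimension $n$. If $\kappa$ exceeds an absolute constant and $h$ is large, every deterministic method without further Jacobians needs, in the worst case, at least $\min\{2^{ch},n/4\}$ function values. The exponential order is sharp. In that regime no fixed number of Jacobian restarts restores a dimension-free polynomial bound.

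**Key words:** Nonlinear systems, quasi-Newton methods, Jacobian restarts, global convergence, evaluation complexity.

**AMS classification:** 65H10, 65Y20.

**Short title:** The need for Jacobian restarts.

## 1 Introduction

Quasi-Newton methods try to solve

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

with few evaluations of the Jacobian $J(x)$. Birgin, Krejić and Martínez [2] obtained global convergence results for a large family of such methods, provided that the true Jacobian is recomputed periodically. They doubted that structured quasi-Newton methods could be globalized without information of this kind. Broyden's method does converge without restarts under the line search of Li and Fukushima [7], but that result gives no dimension-free bound on the work. Such a bound matters, because $n$ function values already pay for a finite-difference Jacobian.

We ask whether *any* method can avoid the restarts at a moderate cost. Norms are Euclidean, and we assume that, for all $x,z$,

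$$\|J(x)\|\le\Lambda,\qquad \|J(x)^{-1}\|\le M,\qquad \|J(x)-J(z)\|\le L\|x-z\|. \tag{2}$$

These are the systems of [2, Theorem 2]. That theorem assumes the second bound, its proof uses the third, and the first is then equivalent to the uniform continuity of $F$ assumed there. Define

$$\kappa=M\Lambda,\qquad r(x)=M^2L\|F(x)\|,$$

and let $h\ge\max\{1,r(x_0)\}$. Newton's method converges quadratically from any point with $r(x)\le1$. Damped Newton steps reach such a point with $O(h)$ Jacobians [9, 11].

In our model a method knows $M,\Lambda,L,h,F(x_0)$ and $J(x_0)$. It selects points adaptively, in exact arithmetic, and receives $F$ at each of them. It may also request $J$ at a selected point, which we call a *restart*. Its output is one of the selected points, and its *cost* is their number.

The answer depends on $\kappa$.

- For $\kappa\le1.1$, a deterministic method without restarts reaches $r(x)\le\varepsilon\le1$ at cost $O(h^{\alpha(\kappa)}\log(2/\varepsilon))$ in every dimension. Moreover, $\alpha(\kappa)\to0$ as $\kappa\to1$.
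- There are absolute constants $\kappa_0,c,C_0$ with the following property. For $\kappa\ge\kappa_0$ and $h\ge C_0^p$, a deterministic method with at most $p-1$ restarts has worst-case cost at least $\min\{2^{ch^{1/p}},n/(4p)\}$ for reaching $r(x)\le1$.

The first result is not a contraction argument. For every $\kappa>1$ the Jacobian can turn through arbitrary angles, as in the spirals of John [5]. In the second result the difficulty is to keep $\kappa$ bounded while $h$ and $n$ grow.

Among related works, Yudin and Gasnikov [14] prove lower bounds for methods of Gauss–Newton type, which receive a Jacobian at each oracle call. Su, Zhang and Zhao [12] give dimension-free first-order bounds for uniformly nondegenerate gradient systems. Our Jacobians need not be symmetric, and we count function values and Jacobians separately.

Several tools are borrowed. Lemma 1 is a midpoint estimate of a kind known for quasi-isometries [5, 13]. Chains of subspaces and resisting oracles come from [8], and formula (5) is Klee's extension device [6]. Lemma 3 is related to the failure of Brouwer's theorem for Lipschitz maps in infinite dimensions [1]. Cutting a function where its tail has a prescribed norm is a technique from that subject [4]. We also use the Hadamard–Lévy theorem [10]: a $C^1$ map between Banach spaces whose derivative has a uniformly bounded inverse is a global diffeomorphism.

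Section 2 contains the algorithm and the upper bounds. Section 3 constructs auxiliary maps of Hilbert space, which give the lower bound in Section 4. Section 5 lists what remains open.

## 2 Restart-free algorithm and convergence

Replacing $F(x)$ by $M^2L\,F(x/(ML))$, we assume in this section that $M=L=1$. We may also take $\kappa>1$. Then $r(x)=\|F(x)\|$, the map $F$ is onto, and

$$\|x-z\|\le\|F(x)-F(z)\|\le\kappa\|x-z\|. \tag{3}$$

Write

$$\Delta(x,d)=F(x+d)-F(x),\qquad \omega=\frac{\kappa^2-1}{\sqrt{\kappa^2+1}}.$$

**Lemma 1.** *For all $x,d$ and all integers $m\ge1$,*

$$\|2^{-m}\Delta(x,2^md)-\Delta(x,d)\|\le\omega m\|d\|.$$

*Proof.* Put $a=\Delta(x,d)$, $b=\Delta(x,-d)$, $s=a+b$ and $A=(\|a\|^2+\|b\|^2)/2$. Every $y$ has the form $\Delta(x,z)$, with $\|y\|/\kappa\le\|z\|\le\|y\|$. By (3) and the parallelogram law, $(\|y-a\|^2+\|y-b\|^2)/2$ lies between $\|z\|^2+\|d\|^2$ and $\kappa^2$ times this number. Hence, for all $y$,

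$$\kappa^{-2}\|y\|^2+\|d\|^2\le\|y\|^2-\langle y,s\rangle+A\le\kappa^2\|y\|^2+\kappa^2\|d\|^2 .$$

Optimizing each inequality over $y$ gives

$$\frac{\kappa^2\|s\|^2}{4(\kappa^2-1)}\le A-\|d\|^2,\qquad \frac{\|s\|^2}{4(\kappa^2-1)}\le\kappa^2\|d\|^2-A.$$

Adding, we get $\|s\|\le2\omega\|d\|$. At the point $x+d$ this is the case $m=1$. The general case follows by applying it to $d,2d,\dots,2^{m-1}d$ and telescoping. □

An *$(R,\delta)$-inverse* is a procedure $P$ that, given $y$ with $\|y-F(x_0)\|\le R$, returns a point $P(y)$ and its function value, with $\|F(P(y))-y\|\le\delta$. Fix $m\ge1$ and put

$$q=2^{-m}+\omega m(1+2^{-m}).$$

Two operations produce a new procedure from $P$.

- *Expansion.* Compute $x=P\big(F(x_0)+2^{-m}(y-F(x_0))\big)$ and return $x_0+2^m(x-x_0)$.
- *Refinement.* Compute $x=P(y)$ and $x'=P\big(F(x)+2^m(y-F(x))\big)$, and return $x+2^{-m}(x'-x)$.

**Lemma 2.** *Let $P$ be an $(R,\delta)$-inverse. Its expansion is a $\big(2^mR,\ 2^m(\delta+\omega m(R+\delta))\big)$-inverse. Its refinement is an $\big(R-(2^m-1)\delta,\ q\delta\big)$-inverse.*

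*Proof.* In the expansion, (3) gives $\|x-x_0\|\le R+\delta$. Apply Lemma 1 at $x_0$ with $d=x-x_0$.

In the refinement, $v=y-F(x)$ has norm at most $\delta$. The second argument of $P$ is $y+(2^m-1)v$, so it is admissible. The step $d=2^{-m}(x'-x)$ satisfies

$$\|2^{-m}\Delta(x,2^md)-v\|\le2^{-m}\delta,\qquad \|d\|\le(1+2^{-m})\delta .$$

Lemma 1 now gives $\|\Delta(x,d)-v\|\le q\delta$. □

The algorithm needs $m\ge1$ and $\theta\in(0,1)$ such that, with $\theta'=\theta+\omega m(1+\theta)$,

$$q<1,\qquad \lambda:=\frac{(2^m-1)\theta'}{1-q}<\frac12 . \tag{4}$$

Put $\gamma=2^m(1-\lambda)>1$ and choose $\ell\ge1$ with $q^\ell\theta'\le\theta/2$.

**Algorithm 1.** (Restart-free algorithm)

*Step 1. (Initialization)* Set $P(y)=x_0+J(x_0)^{-1}(y-F(x_0))$ and $R=2\theta$.

*Step 2. (Enlarge the domain)* While $R<2h+2$, apply to $P$ one expansion followed by $\ell$ refinements, and set $R\leftarrow\gamma R$.

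*Step 3. (Improve the accuracy)* Apply $k$ refinements, where $k\ge0$ is the least integer with $q^k\theta R\le1/16$.

*Step 4. (Local iteration)* Set $x=P(0)$. While $\rho:=\|F(x)\|>\varepsilon$, set

$$u=P\Big(F(x)-\frac{F(x)}{4\rho}\Big)-x,\qquad x\leftarrow x+4\rho u .$$

**Theorem 1.** *Assume (2) with $\kappa\le1.1$, and let $0<\varepsilon\le1$. The parameters can be chosen so that Algorithm 1 finds $x$ with $r(x)\le\varepsilon$ at cost at most*

$$C(\kappa)\,h^{\alpha(\kappa)}\log(2/\varepsilon).$$

*Here $C(\kappa)$ and $\alpha(\kappa)$ depend only on $\kappa$, and $\alpha(\kappa)\to0$ as $\kappa\to1$.*

*Proof.* For $\kappa\le1.1$ we have $\omega<1/7$. If $m=1$ and $\theta\to0$, then $\lambda\to2\omega/(1-3\omega)<1/2$. So (4) can be satisfied.

By Taylor's formula, Step 1 defines an $(R,\theta R)$-inverse. An expansion turns such a procedure into a $(2^mR,2^m\theta'R)$-inverse. After $\ell$ refinements the radius is at least $2^mR(1-\lambda)=\gamma R$, and the error is at most $2^{m-1}\theta R\le\theta\gamma R$. Thus $P$ is an $(R,\theta R)$-inverse after each pass of Step 2. Step 3 loses at most $\lambda R$ of the radius, so it produces an $(h+1,1/16)$-inverse.

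Each operation at most doubles the quantity "cost of a call plus one". Hence a call of the final $P$ costs $O(h^\alpha)$, where

$$\alpha=\frac{\ell+1}{\log_2\gamma}+\frac1{\log_2(1/q)} .$$

Step 4 starts with $\rho\le1/16$. The argument of $P$ has norm at most $1/4$, so it is admissible, and $\|u\|\le5/16$. The step $d=4\rho u$ satisfies the inexact Newton condition [3]

$$\|J(x)d+F(x)\|\le4\rho\Big(\frac1{16}+\frac{\|u\|^2}2\Big)\le0.45\rho .$$

Since $\|d\|^2/2\le0.05\rho$, every iteration halves the residual. This proves the cost bound.

Finally, fix $m\ge2$ and $\theta=4^{-m}$. As $\kappa\to1$, we have $\theta'\to\theta$, and both $q$ and $\lambda$ tend to $2^{-m}$. For $\kappa$ near $1$, therefore, (4) holds, $\ell=1$ is allowed, and $\alpha\le3/(m-1)$. Since $m$ is arbitrary, the last assertion follows. □

For arbitrary $\kappa$, ordinary continuation gives an exponential bound.

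**Theorem 2.** *Assume (2), and let $0<\varepsilon\le1$. A deterministic method without restarts finds $x$ with $r(x)\le\varepsilon$ at cost $2^{O(h)}\log(2/\varepsilon)$, with absolute constants.*

*Proof.* We claim that, if $\|x-x_0\|\le j/8$, then for any $v$ one can find $d$ with $\|J(x)d-v\|\le\|v\|/4$ at cost at most $2^{j+1}-2$. This is clear for $j=0$.

For $j\ge1$, take $x'$ with $\|x-x'\|\le1/8$ and $\|x'-x_0\|\le(j-1)/8$. The solver at $x'$ gives $d_1$ with $\|d_1\|\le\frac54\|v\|$, and so $\|J(x)d_1-v\|\le\frac{13}{32}\|v\|$. A difference quotient, which uses two function values, gives $v'$ within $\|v\|/32$ of $v-J(x)d_1$. Apply the solver at $x'$ to $v'$, obtaining $d_2$. The relative residual of $d_1+d_2$ is at most $\frac{13}{32}\cdot\frac{14}{32}+\frac1{32}<\frac14$. This proves the claim.

Now iterate $x\leftarrow x+d$ with $v=-\min\{1,1/(4\|F(x)\|)\}F(x)$. By Taylor's formula each step reduces $\|F\|$ by at least $\|v\|/2$. So $O(h+\log(1/\varepsilon))$ steps suffice. By (3), the iterates stay within $2h$ of $x_0$. □

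## 3 Bounded-displacement maps

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$.

A map between real Hilbert spaces is *tame* if it is $C^\infty$, vanishes at the origin, and is bounded together with its derivatives of each order. If it depends on parameters, it must vanish at the origin for all their values, and the bounds must be uniform and include derivatives in the parameters.

An *embedding* is a pair $(f,\bar f)$ of self-maps of a Hilbert space such that $f-\mathrm{id}$ and $\bar f-\mathrm{id}$ are tame and $\bar f\circ f=\mathrm{id}$. It is *invertible* if also $f\circ\bar f=\mathrm{id}$. Compositions and finite Cartesian products of embeddings are embeddings.

The next lemma shows that, in infinite dimensions, a bounded displacement of $x$ can make room for a second vector.

**Lemma 3.** *There are a separable infinite-dimensional Hilbert space $X$, with closed unit ball $\mathbb B$, and maps $E:X\times\mathbb B\to X$ and $G_1,G_2:X\to X$, such that $E(x,d)-x$, $G_1(z)-z$ and $G_2(z)$ are tame and*

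$$G_1(E(x,d))=x,\qquad G_2(E(x,d))=d .$$

*Proof.* Let $X=L^2(\mathbb R;\ell^2)$ and fix a unit vector $e\in\ell^2$. For $x\in X$ put

$$\tilde x=x+e\,1_{(-\infty,0)},\qquad m_x(s)=\int_s^\infty\|\tilde x(\sigma)\|^2\,d\sigma .$$

The function $m_x$ is locally absolutely continuous and nonincreasing, with limits $\infty$ and $0$. For smooth $\varphi$ vanishing on $[3,\infty)$, define

$$W_\varphi(x)(s)=\varphi(m_x(s))\,\tilde x(s).$$

A change of variable gives $\|W_\varphi(x)\|^2=\int_0^\infty\varphi^2$.

We check that $W_\varphi:X\to X$ has bounded derivatives. For fixed $s$, $m_x(s)$ is quadratic in $x$. Where $m_x(s)\le3$, its first and second derivatives have norms at most $2\sqrt3$ and $2$. So the pointwise $k$th derivative of $W_\varphi$, in unit directions $v_1,\dots,v_k$, has norm at most

$$C_k\,1_{\{m_x(s)\le3\}}\Big(\|\tilde x(s)\|+\sum_j\|v_j(s)\|\Big).$$

The $L^2$ norm of this function is at most $C_k(\sqrt3+k)$. Taylor's formula with integral remainder and Minkowski's inequality show that these pointwise derivatives are Fréchet derivatives.

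Choose smooth functions $\psi$ and $\beta$, supported in $(0,1)$ and $(1,2)$ respectively, with $\int\psi^2=1$ and $\int\beta^2=3$. Let $Y=\mathbb R\oplus X\oplus X$. Take linear isometries $U_0:\ell^2\to\ell^2$ and $U_1:\ell^2\otimes Y\to\ell^2$ with orthogonal ranges, and let them act pointwise in $s$. Define

$$D(x)=W_\chi(x)-U_0W_\beta(x),\qquad S(x,d)=\eta\,U_1\big(W_\psi(x)\otimes(1,D(x),d)\big),$$

$$E(x,d)=x-D(x)+S(x,d).$$

Since $D$ is bounded, we can fix $\eta>0$ such that $\|S\|\le1$ on $X\times\mathbb B$.

Let $z=E(x,d)$. The real line splits into three regions, from right to left.

- Where $m_x\le1$, we have $\tilde z=S$. Hence $m_z\le1$ and $\chi(m_z)=1$.
- Where $1<m_x<2$, we have $\tilde z=U_0W_\beta(x)$, which is annihilated by $U_1^*$.
- Where $m_x\ge2$, we have $m_z\ge\int\beta^2=3$. Hence $\chi(m_z)=0$.

For arbitrary $z$, put $\Sigma(z)=\eta^{-1}U_1^*W_\chi(z)\in X\otimes Y$. For $z=E(x,d)$ we have just shown that

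$$\Sigma(z)=W_\psi(x)\otimes(1,D(x),d).$$

Regard $\Sigma(z)$ as a Hilbert–Schmidt operator from $Y$ to $X$, and write

$$\Sigma(z)^*\Sigma(z)(1,0,0)=(p_0(z),p_1(z),p_2(z)).$$

Since $\|W_\psi(x)\|=1$, this vector equals $(1,D(x),d)$ when $z=E(x,d)$. The required identities therefore hold with

$$G_1(z)=z-\eta U_1\Sigma(z)+p_1(z),\qquad G_2(z)=p_2(z).$$

The maps $E(x,d)-x$, $G_1(z)-z$ and $G_2(z)$ are continuous polynomial expressions in $d\in\mathbb B$ and the maps $W_\varphi$. So they are bounded, with bounded derivatives of each order. To make them vanish at the origin, put $z_0=E(0,0)$ and replace $E$ by $E-z_0$ and $G_i(z)$ by $G_i(z+z_0)$. □

Write $E_0=E(\cdot,0)$. Then $(E_0,G_1)$ is an embedding. Take a unit vector $d$ and put $z_*=E(0,d)$. The Lipschitz map $G_2$ vanishes on $E_0(X)$, while $G_2(z_*)=d$. Hence

$$\delta_*:=\operatorname{dist}(z_*,E_0(X))>0 .$$

Next, let $f,g$ be self-maps of a Hilbert space and let $b\in[0,1]$. Define $\mathcal K_b(f,g)$ on pairs $(u,v)$ by two consecutive substitutions:

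1. add $b\,(f-\mathrm{id})(u-v)$ to both $u$ and $v$;
2. add $b\,(g-\mathrm{id})(u)$ to $v$.

Each substitution is undone by changing its sign, so $\mathcal K_b(f,g)$ is always a bijection. It is an invertible embedding when $f-\mathrm{id}$ and $g-\mathrm{id}$ are tame. Also, $\mathcal K_0(f,g)=\mathrm{id}$ and

$$\mathcal K_1(f,g)(u,0)=\big(f(u),\ g(f(u))-u\big). \tag{5}$$

Put $\Gamma_b=\mathcal K_b(E_0,G_1)$. By (5),

$$\Gamma_1(u,0)=(E_0(u),0).$$

Thus the equation $\Gamma_1(u,v)=(z_*,0)$ has a solution, but its residual is at least $\delta_*$ as long as $v=0$.

**Lemma 4.** *Let $(A,\bar A)$ and $(B,\bar B)$ be embeddings of $X^k$, possibly with parameters. There is an embedding $(H_\tau,\bar H_\tau)$ of $X^k\times X$, with an additional parameter $\tau\in[0,1]$, that equals $(A\times E_0,\bar A\times G_1)$ near $\tau=0$ and $(B\times E_0,\bar B\times G_1)$ near $\tau=1$. Moreover, $H_\tau(z,w)=(A(z),E_0(w))$ whenever $A(z)=B(z)$.*

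*Proof.* The map $D=A-B$ is tame. Choose a linear isomorphism $Q:X^k\to X$ with $\|QD\|\le1$ everywhere. Take smooth functions $\alpha_1,\alpha_2,\beta$ of $\tau$, with values in $[0,1]$, as follows. The function $\alpha_1$ rises from $0$ to $1$ within $[0.3,0.4]$, and $\alpha_2$ does so within $[0.5,0.6]$. The function $\beta$ equals $1$ on $[0.2,0.7]$ and vanishes near $0$ and $1$. Set

$$H_\tau(z,w)=\big(A(z)-\alpha_1D(z),\ E(w,\beta QD(z))\big),$$

$$\bar H_\tau(z,w)=\big((1-\alpha_2)\bar A(z+\alpha_1Q^{-1}G_2(w))+\alpha_2\bar B(z),\ G_1(w)\big).$$

Consider $\bar H_\tau(H_\tau(z,w))$. If $\alpha_2<1$, then $\alpha_1\beta=\alpha_1$, and the argument of $\bar A$ is $A(z)$. If $\alpha_2>0$, then $\alpha_1=1$, and the argument of $\bar B$ is $B(z)$. Hence $\bar H_\tau\circ H_\tau=\mathrm{id}$. The other assertions can be read from the formulas. □

We now deform two copies of $\Gamma$ into one. Because the deformation ends at a map of the original form, it can be repeated without any growth of the constants.

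**Lemma 5.** *There is an invertible embedding $\Theta$ of $X^6$, with variables $u=(u_1,u_2,u_3)$, $v=(v_1,v_2,v_3)$ and parameters $\tau,a,b\in[0,1]$, such that:*

1. *For $\tau=0$, it applies $\Gamma_a$ to $(u_1,u_2)$ and $\Gamma_b$ to $(u_3,v_3)$, and fixes the other variables.*
2. *For $\tau=1$, it applies $\Gamma_b$ to $(u_1,v_1)$ and fixes the other variables.*
3. *For $a=b=0$, it is the identity.*
4. *For $b=1$, it maps $\{v=0\}$ into itself. For $a=b=1$, it also maps $\{u_2=u_3=0,\ v=0\}$ into itself.*

*Proof.* Apply Lemma 4 with $z=(u_1,u_2)$, $w=u_3$, $A=\Gamma_a$ and $B=E_0\times\mathrm{id}$. Then apply it with $z=u_3$, $w=u_1$, $A=E_0$ and $B=\mathrm{id}$, leaving $u_2$ fixed. Concatenation gives an embedding $(H,\bar H)$ of $X^3$, with parameters $\tau,a$, that goes from

$$(\Gamma_a\times E_0,\ \Gamma_a^{-1}\times G_1)\qquad\text{to}\qquad(E_0\times\mathrm{id}\times\mathrm{id},\ G_1\times\mathrm{id}\times\mathrm{id}).$$

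For $a=1$, the last assertion of Lemma 4 gives $H(u_1,0,0)=(E_0(u_1),0,0)$ for all $\tau$.

Let $\hat\Gamma$ denote $\Gamma_{(1-\tau)a}$ acting on $(u_1,u_2)$, and define

$$\Theta=\hat\Gamma\circ\mathcal K_b\big(\hat\Gamma^{-1}\circ H,\ \bar H\circ\hat\Gamma\big).$$

Items 1–3 follow by substitution. For $b=1$, (5) gives $\Theta(u,0)=(H(u),0)$, which proves item 4. □

## 4 Necessity of restarts

In this section $C$ denotes absolute constants, which may change from line to line.

**Lemma 6.** *Let $T\ge2$ be an integer and $N=2^{T-1}$. There are infinite-dimensional Hilbert spaces $V_1\subset\dots\subset V_N$ and a smooth family of diffeomorphisms $f_t$ of $V_N$, $0\le t\le T$, such that:*

1. *$f_0=\mathrm{id}$.*
2. *The first and second derivatives of $f_t(x)$ and $f_t^{-1}(x)$ with respect to $(t,x)$ are bounded by $C$.*
3. *$f_t(V_k)\subset V_{k+1}$ for all $t$ and all $k<N$.*
4. *$\|f_T(x)\|\ge2$ for all $x\in V_{N-1}$.*

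*Proof.* **Construction.** Call *dyadic* the intervals obtained from $\{1,\dots,N\}$ by repeated halving, including this set itself. Take a copy $X_i$ of $X$ for each $i\le N$, and copies $Y_I,Z_I$ for each dyadic $I$. The $i$th *cell* is the orthogonal sum of $X_i$ and of all $Y_I,Z_I$ with $\max I=i$. Let $V_k$ be the sum of the first $k$ cells.

Write $x_I$ for the part of $x$ in the cells of $I$, $x_{>I}$ for the part in later cells, and $x_{\ge I}=x_I+x_{>I}$. For a constant $\rho\ge1$ to be fixed below, put

$$c_I(x)=\chi(\|x_{>I}\|^2/\rho^2).$$

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, with $\vartheta=0$ on $(-\infty,1/3]$ and $\vartheta=1$ on $[2/3,\infty)$. For $t\in[j,j+1]$, $0\le j\le T-1$, put $\tau=\vartheta(t-j)$. We define $f_t(x)_I$ for each dyadic $I$ of length $2^j$.

- If $j=0$ and $I=\{i\}$, apply $\Gamma_{\tau b}$, with $b=c_I(x)$, to the components in $(X_i,Y_I)$.
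- If $j\ge1$, let $I'$ and $I''$ be the left and right halves of $I$. Apply $\Theta$, with $a=c_{I'}(x)$ and $b=c_I(x)$, to the components in
$$(X_{\min I},\ Y_{I'},\ X_{\min I''};\ \ Y_I,\ Z_I,\ Y_{I''}).$$

All other components are unchanged. Note that $c_{I''}=c_I$. By Lemma 5, at $t=j+1$ the definitions from both sides apply $\Gamma_{c_I(x)}$ to $(X_{\min I},Y_I)$ for every $I$ of length $2^j$. So the family is smooth, and $f_0=\mathrm{id}$.

**Proof of item 3.** Let $x\in V_k$. An interval with $\min I>k$ receives and returns zero. An interval with $\max I\le k$ has its output in $V_k$.

In the remaining case, $\min I\le k<\max I$. Then $b=1$, and the last three arguments of $\Theta$ vanish. If $k\ge\max I'$, item 4 of Lemma 5 shows that the output involves no cell beyond $\min I''\le k+1$. If $k<\max I'$, then also $a=1$, and the second and third arguments vanish. Only the component in $X_{\min I}$ can then change.

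**Proof of item 2.** Fix $(t,x)$. Call an interval of the current length *active* if $\|x_{>I}\|^2\le3\rho^2$. If $I$ is not active, then $a=b=0$ near $x$, and its block of $f_t$ is the identity there.

Put $m_I=\min\{\|x_I\|,1\}$ for active intervals and $m_I=0$ for the others. The cells after the first active interval carry squared norm at most $3\rho^2$. Hence

$$\sum_Im_I^2\le1+3\rho^2 . \tag{6}$$

The derivatives of $\Theta$ and of $\Gamma_{\tau b}$ in the parameters alone are tame. So those of orders one and two have norm at most $C\min\{\|x_I\|,1\}$. Also, for every dyadic $I$,

$$|Dc_I(x)v|\le C\|v_{>I}\|/\rho,\qquad \|D^2c_I(x)\|\le C .$$

Consider unit directions in $(t,x)$ whose $x$-parts are $v$ and $v'$. By the chain rule, block $I$ of the first derivative has norm at most $C(\|v_I\|+m_I)$. Block $I$ of the second derivative has norm at most $C(\|v_I\|+\|v_I'\|+m_I)$. Summing squares and using (6) bounds both derivatives in terms of $\rho$ alone.

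For the inverse, let $w=Df_t(x)v$. With their parameters frozen, the block maps have uniformly invertible derivatives. The parameters of block $I$ depend only on $x_{\ge I}$. Therefore there is an absolute constant $C_1\ge1$, independent of $\rho$, such that

$$\|v_I\|\le C_1\|w_I\|+\mu_I\|v_{\ge I}\|,\qquad \mu_I=C_1m_I/\rho .$$

Fix $\rho=2C_1$, so that $\mu_I\le1/2$. Then

$$\|v_{\ge I}\|^2\le\frac{\|v_{>I}\|^2+2C_1^2\|w_I\|^2}{1-2\mu_I^2}\le e^{4\mu_I^2}\big(\|v_{>I}\|^2+2C_1^2\|w_I\|^2\big).$$

Induction from the last interval, together with (6), gives

$$\|v\|^2\le2C_1^2e^{1+3\rho^2}\|w\|^2 .$$

The operator $Df_t(x)$ is also onto. Indeed, it is block triangular with finitely many blocks, and each diagonal block is an invertible operator times $\mathrm{id}+B_I$, with $\|B_I\|\le\mu_I\le1/2$. By the Hadamard–Lévy theorem, $f_t$ is a diffeomorphism. Differentiating $f_t(f_t^{-1}(x))=x$ twice gives the remaining bounds.

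**Proof of item 4.** The map $f_T$ applies $\Gamma_1$ to $(X_1,Y_{\{1,\dots,N\}})$. For $x\in V_{N-1}$ the second of these components is zero. So the $X_1$-component of $f_T(x)$ lies in $E_0(X)$.

Regard $z_*$ as an element of $X_1\subset V_1$, and replace $f_t(x)$ by

$$\frac2{\delta_*}\Big(f_t\Big(\frac{\delta_*x}2\Big)-\vartheta(t)z_*\Big).$$

This gives item 4 and preserves items 1–3. □

A finite number of evaluations cannot distinguish this family from a finite-dimensional one.

**Lemma 7.** *Let $1\le k\le N-1$. One can answer up to $k$ adaptive queries $(t_j,x_j)\in[0,T]\times\mathbb R^{4k}$ by vectors $y_j$, with $\|y_j\|\ge2$ whenever $t_j=T$, so that the following holds. At any moment there is a smooth family $g_t$ of diffeomorphisms of $\mathbb R^{4k}$ such that $g_0=\mathrm{id}$ and $g_{t_j}(x_j)=y_j$ for all answered queries. The norm of $Dg_t(x)^{-1}$, and the first and second derivatives of $g_t(x)$ in $(t,x)$, are bounded by $C$.*

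*Proof.* We maintain a subspace $S\subset\mathbb R^{4k}$, initially $\{0\}$, and a linear isometry $A:S\to V_N$. Before query $j$ we have $A(S)\subset V_j$ and $\dim S\le2j-2$.

If $x_j\notin S$, enlarge $S$ to contain it. Send the new orthonormal direction to a unit vector of $V_1$ orthogonal to the previous range of $A$.

Now $y=f_{t_j}(Ax_j)$ belongs to $V_{j+1}$. If necessary, extend $S$ and $A$ by one more dimension so that $y\in A(S)$. Answer $y_j=A^{-1}y$. Since $Ax_j\in V_{N-1}$, Lemma 6 gives $\|y_j\|\ge2$ if $t_j=T$.

To construct $g_t$, note that $\dim S\le2k$, so $S^\perp$ contains an isometric copy $S'$ of $S$. On $S\oplus S'$ define

$$g_t=\mathcal K_1\big(A^*f_tA,\ A^*f_t^{-1}A\big),$$

and let $g_t$ act as the identity on the orthogonal complement. The bounds follow from item 2 of Lemma 6 and the definition of $\mathcal K_1$, and $g_0=\mathrm{id}$. Finally,

$$A^*f_{t_j}(Ax_j)=y_j,\qquad A^*f_{t_j}^{-1}(Ay_j)=x_j ,$$

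so (5) gives $g_{t_j}(x_j)=y_j$. □

**Theorem 3.** *There are absolute constants $\kappa_0,C_0>1$ and $c>0$ with the following property. Let $n,p\ge1$ be integers, and let $M\Lambda\ge\kappa_0$, $L>0$ and $h\ge C_0^p$. For every deterministic method that makes at most $p-1$ restarts, there is a $C^\infty$ system on $\mathbb R^n$, satisfying (2) and $r(x_0)\le h$, on which the method cannot reach $r(x)\le1$ at a cost smaller than*

$$\min\Big\{2^{\,ch^{1/p}},\ \frac n{4p}\Big\}.$$

*Proof.* Let $T\ge2$ be an integer, to be chosen at the end, and put

$$k=\min\{2^{T-1}-1,\ \lfloor(n-1)/(4p)\rfloor\}.$$

We may assume $k\ge1$, since otherwise the claimed bound is at most one.

**The system.** Take $x_0=0$ and variables $(\xi,x^1,\dots,x^p)\in\mathbb R\times(\mathbb R^{4k})^p$. On any remaining coordinates $F$ is the identity. Put $\sigma_i=T^{p-i}$ and $F_0=\xi-2\sigma_0$. For $i=1,\dots,p$, write $F_{<i}=(F_0,\dots,F_{i-1})$ and define

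$$t_i=T\chi\big(\|F_{<i}\|^2/\sigma_{i-1}^2\big),\qquad F_i=\sigma_i\,g^i_{t_i}(x^i/\sigma_i). \tag{7}$$

Each family $g^i$ will come from a separate use of Lemma 7. Near the origin all $t_i$ vanish. So $J(0)$ is the identity and $\|F(0)\|=2T^p$, whatever the families are.

**Verification of (2).** The function $t_i$ is locally constant outside the set

$$2\sigma_{i-1}^2\le\|F_{<i}\|^2\le3\sigma_{i-1}^2 .$$

These sets are disjoint, since $\|F_{<i}\|$ is nondecreasing in $i$ and $\sigma_i\le\sigma_{i-1}/2$. So near any point at most one $t_i$ varies.

For that index, $F_{<i}$ is locally block diagonal. Its first derivative is bounded by $C$ and its second by $C/\sigma_{i-1}$. Hence

$$\|Dt_i\|\le CT/\sigma_{i-1}=C/\sigma_i,\qquad \|D^2t_i\|\le CT/\sigma_{i-1}^2\le C/\sigma_i^2 .$$

Since all $\sigma_i\ge1$, (7) shows that the first and second derivatives of $F$ are bounded by $C$.

Furthermore, $J$ is the sum of a uniformly invertible block diagonal matrix and at most one bounded block row strictly below the diagonal. So $\|J^{-1}\|\le C$. Thus (2) holds with absolute constants $M_0,\Lambda_0,L_0\ge1$. Put $\kappa_0=M_0\Lambda_0$.

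Scaling the variables and the equations changes $(M_0,L_0)$ into any prescribed $(M,L)$ and preserves both $\kappa_0$ and $r$. It is therefore enough to treat $M=M_0$ and $L=L_0$.

**The answers.** At each moment one block $i$ is *current*, starting with $i=1$, and the families $g^1,\dots,g^{i-1}$ have been fixed. Given a query point, compute $F_{<i}$ and $t_i$. Then obtain $F_i$ by passing $(t_i,x^i/\sigma_i)$ to the procedure of Lemma 7.

If $t_i=T$, then $\|F_i\|\ge2\sigma_i$. Otherwise $\|F_{<i}\|^2>2\sigma_{i-1}^2$. In both cases

$$\|F_{<i+1}\|\ge2\sigma_i\ge2 . \tag{8}$$

Consequently, for every $j>i$ we have $t_j=0$ and $F_j=x^j$ near the query point. The answer puts no constraint on later families.

If the method requests a Jacobian, first answer the function value as above. Then fix $g^i$ by Lemma 7. This determines $F$ near the query point, and we return its Jacobian. Block $i+1$ becomes current. Such a block exists, because there are at most $p-1$ restarts.

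After $k$ queries, fix all remaining families. The resulting system is consistent with every answer. By (8), $r(x)\ge2$ at every query point. The cost is therefore at least

$$k+1\ge\min\{2^{T-1},\,n/(4p)\}.$$

**Choice of $T$.** Put $C_2=2M_0^2L_0$, $C_0=2C_2$ and $T=\lfloor(h/C_2)^{1/p}\rfloor$. Then $T\ge2$ and $r(x_0)=C_2T^p\le h$. Moreover,

$$T-1\ge\frac{T+1}3\ge\frac{h^{1/p}}{3C_2}.$$

The theorem follows with $c=1/(3C_2)$. □

**Corollary 1.** *Fix $\kappa\ge\kappa_0$. Consider deterministic methods that reach $r(x)\le1$, and take the worst case over all dimensions and all systems satisfying (2) and $r(x_0)\le h$. As $h\to\infty$, the optimal cost without restarts is $2^{\Theta(h)}$. A method whose cost is polynomial in $h$ needs $\Omega(\log h/\log\log h)$ restarts.*

*Proof.* The first assertion combines Theorem 2 with the case $p=1$ of Theorem 3. For the second, suppose that the cost is at most $h^a$ with at most $p-1$ restarts, and let $n\to\infty$. By Theorem 3, either $C_0^p>h$ or $ch^{1/p}\le a\log_2h$. Both alternatives give the stated bound. □

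## 5 Conclusions

On the systems of [2], the need for Jacobian restarts depends on the condition number. For $\kappa\le1.1$, the initial Jacobian and polynomially many function values suffice in every dimension. For $\kappa\ge\kappa_0$, no deterministic choice of update, line search or inner solver can replace the restarts. Without them, the worst-case cost is at least exponential in $h$, or at least a quarter of the cost of a finite-difference Jacobian.

The values of $\kappa$ that admit a deterministic, restart-free and dimension-free polynomial bound therefore have a finite supremum, which lies in $[1.1,\kappa_0]$. We have not determined it. The constant $\kappa_0$ produced by the proof is very large, and so is the exponent in Theorem 1 near $\kappa=1.1$, so Algorithm 1 is mainly of theoretical interest. Theorem 3 does not cover randomized methods. Finally, for $\kappa\ge\kappa_0$, the number of restarts needed for a polynomial cost is located here only between the orders $\log h/\log\log h$ and $h$.
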